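\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\cA{\mathcal A}
\def\cH{\mathcal H}
\def\cE{\mathcal E}
\def\cL{\mathcal L}
\def\cT{\mathcal T}
\def\dist{\operatorname{dist}}
\def\diag{\operatorname{diag}}

\begin{document}

\title{Optimal Stability of the Timoshenko Beam Equation with One Oblique Local Kelvin-Voigt Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a homogeneous Timoshenko beam, one half of which carries a Kelvin-Voigt damping of size $x^\alpha$ and has a clamped end. For $0\le\alpha<1$ and one damping on the shear stress or the bending moment, the known decay rate is $t^{-1/2}$. Put $\gamma=\frac{2-\alpha}{1-\alpha}$. If the other end is also clamped, we prove that neither one nor two dampings of this size give a rate $o(t^{-\gamma})$. One damping attains $t^{-\gamma}$, and for $\alpha\ge1$ gives exponential stability, if and only if it is oblique. For the classical beam, this means that it acts on a combination of both strains and that the wave speeds are \emph{different}. If the other end is free and $\alpha<1$, one oblique damping gives exponential stability exactly when the ratio of the speeds is $p/q$ with $p+q$ odd, while two dampings never do. If that end is hinged, the speeds are equal and $\alpha<1$, the usual single damping has the exact rate $t^{-\gamma}$, outside a discrete set of density ratios.
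\end{abstract}

\section{Introduction}

The subject of this paper is the Timoshenko beam equation with a local Kelvin-Voigt law in matrix form:
\begin{equation}\label{system}
\left\{\begin{array}{ll}
\rho_1w_{tt}-T'=0,\qquad \rho_2\phi_{tt}-R'+T=0 &\text{in }(-1,1)\times\mathbb R^+,\\[2mm]
\begin{pmatrix}T\\R\end{pmatrix}=K\begin{pmatrix}w'+\phi\\ \phi'\end{pmatrix}+D(x)\begin{pmatrix}w'+\phi\\ \phi'\end{pmatrix}_t &\text{in }(-1,1)\times\mathbb R^+,\\[4mm]
w(1,t)=\phi(1,t)=0&\text{in }\mathbb R^+ .
\end{array}\right.
\end{equation}
The end $x=-1$ is clamped, free or hinged (simply supported):
\[
\text{(C)}\ \ w=\phi=0,\qquad \text{(F)}\ \ T=R=0,\qquad \text{(S)}\ \ w=R=0 .
\]
The matrices $\rho=\diag(\rho_1,\rho_2)$ and $K=\left(\begin{smallmatrix}\kappa_1&\kappa_0\\ \kappa_0&\kappa_2\end{smallmatrix}\right)$ are real, constant and positive definite. The classical beam has $\kappa_0=0$. The matrix $D$ is real, symmetric and measurable. We assume throughout that, for some $b\in\mathbb R^2\setminus\{0\}$, some $\alpha\ge0$ and a measurable function $a$,
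\begin{gather}
D=0\ \text{ on }(-1,0),\qquad a\,bb^T\le D\le Ca\,I\ \text{ on }(0,1),\tag{H1}\label{H1}\\
C^{-1}x^\alpha\le a(x)\le Cx^\alpha\ \text{ on }(0,1).\tag{H2}\label{H2}
\end{gather}
We speak of \emph{one damping} when $D=a\,bb^T$ on $(0,1)$. It acts on the shear stress if $b=(1,0)$ and on the bending moment if $b=(0,1)$. Two dampings $D=\diag(D_1,D_2)$, with $D_j$ comparable to $x^{\alpha_j}$, satisfy \eqref{H1}-\eqref{H2} with $\alpha=\min\{\alpha_1,\alpha_2\}$ and a coordinate vector $b$.

Write $u=(w,\phi)$, $\sigma=(T,R)$ and $\cE u=u'+Nu$, where $N=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. The energy and its derivative are
\[
E(t)=\frac12\int_{-1}^1\big(|K^{1/2}\cE u|^2+|\rho^{1/2}u_t|^2\big)dx,\qquad
\frac{d}{dt}E(t)=-\int_0^1|D^{1/2}\cE u_t|^2dx .
\]

The effect of a local Kelvin-Voigt damping depends on its behavior at the interface. A string with a discontinuous coefficient is not exponentially stable (\cite{LL}), and the coefficient $x^\alpha$ with $\alpha<1$ gives the rate $t^{-\gamma}$, where $\gamma=\frac{2-\alpha}{1-\alpha}$ (\cite{HLZ}). The classical Timoshenko beam with two dampings was studied in \cite{ZLZ,TZ,LZ18}. R.~Liu and Zhang (\cite{LZ23}) proved the rate $t^{-\gamma}$ for it, without showing that this rate is optimal.

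The known rate for one damping is much slower. Ghader and Wehbe (\cite{GW}) obtained $t^{-1/2}$ for a discontinuous damping on the bending moment. R.~Liu and Zhang (\cite{LZ25}) obtained $t^{-1/2}$ under (C) for a weakly degenerate damping on either the shear stress or the bending moment. They asked about optimality and about the case $\alpha\ge1$. This leads to the question of how much of the gap between $t^{-1/2}$ and $t^{-\gamma}$ is really caused by having only one damping.

We show that the gap can be closed completely. Call $b$ \emph{oblique} if it is not an eigenvector of $K\rho^{-1}$. For the classical beam this means
\begin{equation}\label{obl}
b_1b_2\ne0\qquad\text{and}\qquad \frac{\kappa_1}{\rho_1}\ne\frac{\kappa_2}{\rho_2}.
\end{equation}
If $\kappa_0\ne0$, however small, both dampings of \cite{LZ25} are oblique. Under (C) and for $\alpha<1$, no $D$ satisfying \eqref{H1}-\eqref{H2} improves on $t^{-\gamma}$, and one damping attains this rate if and only if it is oblique. For $\alpha\ge1$ the same condition characterizes exponential stability. Thus \eqref{obl} reverses the equal speed condition known for one frictional damping (\cite{Sou}). Under (F), one oblique damping can give exponential stability even when $a\equiv1$, and a second damping then destroys it. Under (S), with equal speeds and $\sin\sqrt{\rho_1/\rho_2}\ne0$, the equations and dampings of \cite{LZ25} themselves have the exact rate $t^{-\gamma}$. Some change of direction or of support is necessary: in the clamped setting of \cite{LZ25}, with \eqref{H2}, the decay is no faster than $t^{-1}$ for $\alpha<1$ and is not exponential for $\alpha\ge1$.

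The proofs use the frequency domain method, sharp estimates of the traces at $x=0$, and approximate eigenfunctions. Several ideas have antecedents. Obliqueness is a condition of Kalman and Shizuta-Kawashima type (\cite{SK}; see \cite{RZ} for weakly coupled systems). A shared damping is known to stabilize waves of different speeds when it is frictional (\cite{Teb}) or global (\cite{AST}). Parity conditions occur for a string with a pointwise damper (\cite{AHT}). For equal speeds, two hinged ends and a step coefficient, Ghader and Wehbe \cite[Proposition 3.3]{GW} found, for generic parameters, eigenvalues with real parts of order $n^{-1/2}$. This anticipates our lower bound under (S) when $\alpha=0$.

Section 2 contains the statements, Section 3 the proofs, and Section 4 a summary. The letters $C$ and $c$ stand for positive constants independent of the time, the frequency and the solution, and $X\asymp Y$ means $cY\le X\le CY$. The dot product is bilinear, and $\|\cdot\|$ applied to a function is the $L^2$ norm.

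\section{Main Results and Preliminaries}

Let $V$ consist of the $u\in H^1(-1,1)^2$ that satisfy the boundary conditions imposed on $w$ and $\phi$. The energy space is $\cH=V\times L^2(-1,1)^2$, with
\[
\|(u,v)\|_\cH^2=\|K^{1/2}\cE u\|^2+\|\rho^{1/2}v\|^2 .
\]
System \eqref{system} reads $U_t=\cA U$, where
\[
\cA(u,v)=\big(v,\ \rho^{-1}(\sigma'-N^T\sigma)\big),\qquad \sigma=K\cE u+D\cE v .
\]
The domain of $\cA$ is given by $v\in V$, $\sigma\in H^1(-1,1)^2$ and the boundary conditions imposed on $T$ and $R$.

\begin{lemma}\label{well}
Under each of (C), (F), (S), the operator $\cA$ generates a contraction semigroup on $\cH$ and has no spectrum on $i\mathbb R$.
\end{lemma}

\begin{proof}
The operator is dissipative. After $v$ is eliminated, the equation $(\lambda-\cA)(u,v)=(f,g)$ is a variational problem on $V$ for the form $\int[(K+\lambda D)\cE u\cdot\overline{\cE u_*}+\lambda^2\rho u\cdot\overline{u_*}]dx$. The form is coercive for $\lambda\ge0$, and is a compact perturbation of a coercive form for $\lambda\in i\mathbb R$. So it suffices to exclude eigenvalues $i\omega\ne0$.

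An eigenvector has $D\cE u=0$. Hence $\sigma=K\cE u$, and $\sigma'-N^T\sigma=-\omega^2\rho u$ is an equation with constant coefficients on $(-1,1)$. By \eqref{H1}, $\cE u=y(x)b^\perp$ on $(0,1)$, with $b^\perp\neq0$ orthogonal to $b$. Suppose $y(1)\ne0$. The equation at $x=1$ shows that $Kb^\perp$ is an eigenvector of the nilpotent matrix $N^T$, so its first component is zero. Then $T=0$, and therefore $w=0$, on $(0,1)$. Now $\phi=y\,b_1^\perp$ and $\phi(1)=0$ give $\phi=0$ on $(0,1)$, contrary to $y(1)\ne0$. Thus $u(1)=u'(1)=0$ and $u=0$.
\end{proof}

Set
\[
m(t)=\|e^{t\cA}\cA^{-1}\|_{\cL(\cH)},\qquad r(\omega)=\|(i\omega-\cA)^{-1}\|_{\cL(\cH)}=r(-\omega).
\]
Decay rates always refer to $m(t)$. They will be derived from $r$ by the next lemma.

\begin{lemma}\label{freq}
(i) (\cite{Hu,Pr}) The semigroup is exponentially stable if and only if $r$ is bounded.

(ii) (\cite{BT} for powers, \cite{RSS} in general) Let $r\le M$ on $[0,\infty)$, where $M$ is continuous and $(1+\omega)^{-k}M(\omega)$ is nondecreasing for some $k>0$. Then $m(t)=O(1/M^{-1}(t))$ as $t\to\infty$.

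(iii) (cf.\ \cite{BD}) If $k>0$ and $r(\omega_n)\ge c\,\omega_n^k$ for a sequence $\omega_n\to\infty$, then $\limsup_{t\to\infty}t^{1/k}m(t)>0$. If also $\omega_{n+1}/\omega_n$ is bounded, then $m(t)\ge ct^{-1/k}$ for all $t\ge1$.
\end{lemma}

\begin{proof}[Proof of (iii)]
The identity
\[
(i\omega-\cA)^{-1}=\int_0^te^{\tau(\cA-i\omega)}d\tau+e^{t(\cA-i\omega)}(i\omega-\cA)^{-1}
\]
gives $r(\omega)\le t+m(t)(1+\omega r(\omega))$. So $m(t)\ge1/(4\omega)$ whenever $\omega,t\ge1$ and $r(\omega)\ge2t$. Both claims follow.
\end{proof}

The wave speeds $c_1,c_2$ are the square roots of the eigenvalues of $K\rho^{-1}$. We put $\theta=c_1/c_2$ and, for $\alpha<1$,
\[
\gamma=\frac{2-\alpha}{1-\alpha}\ge2,\qquad \beta=\frac1\gamma .
\]
The first theorem limits what any damping of the given size can achieve.

\begin{theorem}\label{th1}
Let $0\le\alpha<1$ and let $D$ satisfy \eqref{H1}-\eqref{H2}.

(i) Under (C), $\limsup_{t\to\infty}t^\gamma m(t)>0$.

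(ii) Under (C) or (F), if the vector $b$ in \eqref{H1} is not oblique, then $m(t)\ge ct^{-\gamma}$ for all $t\ge1$.
\end{theorem}

Part (ii) applies whenever $D\ge cx^\alpha I$, since the direction of $b$ is then arbitrary. It also applies to the classical beam with two dampings. Hence the rate of \cite{LZ23} is optimal for coefficients comparable to powers. The other theorems concern one damping.

\begin{theorem}\label{th2}
Let $D=a\,bb^T$ and assume (C) or (F).

(i) Let $0\le\alpha<1$ and $t\ge1$. If $b$ is oblique, then $m(t)\le Ct^{-\gamma}$. If it is not, then $m(t)\ge c/t$.

(ii) Let $\alpha\ge1$. The semigroup is exponentially stable if and only if $b$ is oblique.
\end{theorem}

\begin{theorem}\label{th3}
Let $D=a\,bb^T$ with $b$ oblique and $0\le\alpha<1$.

(i) Under (C), $m(t)\asymp t^{-\gamma}$ on $[1,\infty)$ if and only if $\theta$ is rational or
\begin{equation}\label{dioph}
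\inf_{q\in\mathbb N,\ q\ge1}q^{2\gamma}\dist(q\theta,\mathbb Z)>0 .
\end{equation}
In particular, this holds for almost every $\theta$.

(ii) Under (F), the semigroup is exponentially stable if $\theta=p/q$ for integers with $p+q$ odd. For every other $\theta$, $\limsup_{t\to\infty}t^\gamma m(t)>0$.
\end{theorem}

\begin{theorem}\label{th4}
Assume (S), $\kappa_0=0$, $\kappa_1/\rho_1=\kappa_2/\rho_2$ and $\sin\sqrt{\rho_1/\rho_2}\ne0$. Let $D=\diag(a,0)$ or $D=\diag(0,a)$. Then $m(t)\asymp t^{-\gamma}$ on $[1,\infty)$ if $0\le\alpha<1$, and the semigroup is exponentially stable if $\alpha\ge1$.
\end{theorem}

\begin{remark}\rm
Take (F), $\rho=I$, $K=\diag(1,4)$ and $D=\left(\begin{smallmatrix}1&1\\1&1+\epsilon\end{smallmatrix}\right)$ on $(0,1)$. For $\epsilon=0$ the beam is exponentially stable by Theorem \ref{th3}, although $D$ jumps at the interface. For every $\epsilon>0$, Theorem \ref{th1} gives $m(t)\ge ct^{-2}$.
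\end{remark}

\section{Polynomial and Exponential Stability Analysis}

Since $r$ is continuous and even, we only consider large $\omega>0$.

We first normalize the system. Let $H=\rho^{-1/2}O$ with $O$ orthogonal. Replacing $u,\sigma$ by $H^{-1}u,H^T\sigma$ changes $\rho,K,D,b,N$ into $I,H^TKH,H^TDH,H^Tb,H^{-1}NH$. After choosing $O$ and multiplying $a$ by a constant, we may assume
\[
\rho=I,\qquad b=(0,1),\qquad b^\perp=(1,0),\qquad K=(k_{ij}),
\]
with a real constant matrix $N$. Let $\xi_1,\xi_2$ be orthonormal with $K\xi_j=c_j^2\xi_j$. Obliqueness now means $k_{12}\ne0$. It implies $c_1\ne c_2$ and $b\cdot\xi_j\ne0$ for $j=1,2$. In the setting of Theorem \ref{th4} we take a permutation matrix for $O$. Then $K=c_1^2I$, and the only nonzero entry of $N$ is an off-diagonal one, equal to $\sqrt{\rho_1/\rho_2}$.

All our estimates concern the system
\begin{equation}\label{res}
\cE v=i\omega K^{-1}(\sigma-sb)-h,\qquad \sigma'-N^T\sigma=i\omega v-g ,
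\end{equation}
in which the scalar $s$ is the viscous stress. For a solution $Y=(v,\sigma)$ of class $H^1$ we write
\[
z=b\cdot\cE v,\qquad \delta^2=\int_0^1a|z|^2dx,\qquad \nu=\|h\|+\|g\|,\qquad \eta=\delta+\nu .
\]
With $G(v,\sigma)=(K^{-1}\sigma,v)$ and $B(v,\sigma)=(-Nv,N^T\sigma)$, system \eqref{res} becomes
\begin{equation}\label{ode}
Y'=(i\omega G+B)Y-(h+i\omega sK^{-1}b,\ g).
\end{equation}
The matrix $G$ is self-adjoint for the norm $(|v|^2+|K^{-1/2}\sigma|^2)^{1/2}$. Its eigenvectors are $(\xi_j,\pm c_j\xi_j)$, with eigenvalues $\pm1/c_j$. With $X=\omega xK^{-1/2}$,
\begin{equation}\label{free}
e^{i\omega xG}(v,\sigma)=\big(\cos X\,v+iK^{-1/2}\sin X\,\sigma,\ \ iK^{1/2}\sin X\,v+\cos X\,\sigma\big).
\end{equation}

Let $B_0$ be the block diagonal part of $B$ with respect to the eigenspaces of $G$. Then $B-B_0=WG-GW$ for a constant matrix $W$, and conjugation by $I+W/(i\omega)$ turns $i\omega G+B$ into $i\omega G+B_0+O(\omega^{-1})$. Therefore
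\begin{equation}\label{aver}
\Phi(x):=e^{x(i\omega G+B)}=e^{xB_0}e^{i\omega xG}+O(\omega^{-1}),\qquad |x|\le2 .
\end{equation}
If $c_1\ne c_2$, then $B_0=0$, because $-N\xi_j\cdot\xi_j+N^T\xi_j\cdot\xi_j=0$. If $c_1=c_2$, then $B_0=\diag(\Omega,\Omega)$ with $\Omega=(N^T-N)/2$. Indeed, this matrix commutes with $G$, and the rest of $B$ anticommutes with $G$.

The boundary condition at $x=-1$ has the form $\Pi Y(-1)=0$, where $\Pi$ is a projection onto two coordinates of $\mathbb C^4$. Put $\Gamma_\omega=\Pi e^{-B_0}e^{-i\omega G}$. Under (C) or (F), $\Pi$ commutes with $B_0$, so \eqref{free} gives
\begin{equation}\label{Gamma}
|\Gamma_\omega(v,\sigma)|\asymp|K^{1/2}\cos\Theta\,v-i\sin\Theta\,\sigma|,\qquad \Theta=\omega K^{-1/2}-\vartheta I .
\end{equation}
Here $\vartheta=0$ for (C) and $\vartheta=\pi/2$ for (F). In these two cases we set
\[
d(\omega)=|\sin(\omega/c_1-\vartheta)|+|\sin(\omega/c_2-\vartheta)|,\qquad \mu(\omega)=d(\omega)^2+\omega^{-\beta}\quad(\alpha<1).
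\]

Until the end of Subsection 3.2 we assume $D=a\,bb^T$. Let $U=(u,v)$ solve $(i\omega-\cA)U=(f,g)$. Then \eqref{res} holds with $h=\cE f$, with $s=0$ on $(-1,0)$ and with $s=az$ on $(0,1)$. By \eqref{aver} and Duhamel's formula,
\begin{equation}\label{left}
\sup_{[-1,0]}|Y|\le C(|Y(0)|+\nu),\qquad |\Gamma_\omega Y(0)|\le C(\nu+\omega^{-1}|Y(0)|).
\end{equation}
Integrating $(\sigma\cdot\bar v)'$ over $(-1,1)$ gives
\[
\delta^2+i\omega\big(\|v\|^2-\|K^{1/2}\cE u\|^2\big)=\int_{-1}^1(g\cdot\bar v+K\cE u\cdot\bar h)\,dx .
\]
The real and imaginary parts yield $\delta^2\le C\nu\|U\|_\cH$ and $\|U\|_\cH\le C(\|v\|+\nu)$. Consequently, for $L\ge1$,
\begin{equation}\label{crit}
\|v\|^2\le L\eta^2\ \text{ for all }(f,g)\in\cH\quad\Longrightarrow\quad r(\omega)\le CL .
\end{equation}

Define $P=I$ if $b$ is oblique, and $P(v,\sigma)=(v_2b,\sigma_2b)$ otherwise. If $b$ is oblique, or in the setting of Theorem \ref{th4}, the solution above satisfies
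\begin{equation}\label{obs}
|Y(0)|\le C(|PY(0)|+\nu).
\end{equation}
Only the second case needs an argument. There $e^{-i\omega G}(I-P)Y(0)=(y_1b^\perp,y_2b^\perp)$ with $|y_1|+|y_2|\asymp|(I-P)Y(0)|$. The matrix $e^{-\Omega}$ is a rotation by $\pm\frac12\sqrt{\rho_1/\rho_2}$, so by assumption both components of $e^{-\Omega}b^\perp$ are nonzero. Since $\Pi$ selects one component of $v$ and one of $\sigma$, we get $|\Gamma_\omega(I-P)Y(0)|\asymp|(I-P)Y(0)|$. Now \eqref{obs} follows from \eqref{left}.

The next lemma shows that the damping controls $PY$ on the scale of one wavelength. It uses no boundary condition.

\begin{lemma}\label{local}
Let $Y$ solve \eqref{res} on $(0,1)$ with $s=az$. For every compact interval $J\subset(0,1]$ of length at least $1/\omega$,
\[
\int_J|PY|^2dx\le C\delta^2\sup_J\Big(a+\frac1{\omega^2a}\Big)+\frac C{\omega^2}\Big(\nu^2+\int_J|Y|^2dx\Big).
\]
\end{lemma}

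\begin{proof}
The projection $P$ commutes with $G$, and $G$ has simple eigenvalues on the range of $P$. The functional $l(Y)=b\cdot K^{-1}\sigma$ satisfies $l(Y)=l(PY)$ and vanishes on none of the corresponding eigenvectors. By the linear independence of exponentials,
\[
|PY_0|\le C\int_0^1|l(e^{i\tau G}Y_0)|\,d\tau,\qquad Y_0\in\mathbb C^4 .
\]
Put $\psi=(1+\omega a)|z|+|h|+|g|+|Y|$. The first equation of \eqref{res} gives $\omega|l(Y)|\le C\psi$. On $J_0=[y,y+1/\omega]\subset J$, equation \eqref{ode} gives $|Y(x)-e^{i\omega(x-y)G}Y(y)|\le C\int_{J_0}\psi$. These three inequalities imply $\sup_{J_0}|PY|\le C\int_{J_0}\psi$, and hence $\int_{J_0}|PY|^2\le C\omega^{-2}\int_{J_0}\psi^2$. It remains to cover $J$ by such intervals, with almost every point covered at most twice.
\end{proof}

\subsection{The case $0\le\alpha<1$}

Here a boundary layer forms at the interface. Its width $\ell=\omega^{-1/(2-\alpha)}$ satisfies $\omega\ell=\ell^{\alpha-1}=\omega^\beta$, so that
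\begin{equation}\label{Lambda}
\Lambda:=\frac1{\ell^2}\int_0^\ell a\,dx+\omega^2\ell^2\int_0^\ell\frac{dx}a\asymp\omega^\beta .
\end{equation}

\begin{lemma}\label{trace}
Let $Y$ solve \eqref{res} on $(0,1)$ with $s=az$. Put $Z=(v_1,k_{11}^{-1/2}\sigma_1,v_2)$ and $S=\sup_{[0,1]}|Z|$. Then
\begin{gather}
S\le C\big(\inf_{[0,1]}|Z|+\eta\big),\label{tr1}\\
|\sigma_2(0)|+\omega\ell\,|v_2(0)|\le C\big(\Lambda^{1/2}\eta+(|k_{12}|+\ell)S\big).\label{tr2}
\end{gather}
If $b$ is oblique, then
\begin{equation}\label{tr3}
S+\omega^{\beta/2}|v_2(0)|+\omega^{-\beta/2}|\sigma_2(0)|\le C\eta .
\end{equation}
\end{lemma}

\begin{proof}
The two rows of $K(\cE v+h)=i\omega(\sigma-azb)$ give
\begin{equation}\label{rows}
(\cE v)_1=\frac{i\omega\sigma_1-k_{12}(z+h_2)}{k_{11}}-h_1,\qquad
\sigma_2=\frac{k_{12}}{k_{11}}\sigma_1+az+\frac{\det K}{k_{11}}\,\frac{z+h_2}{i\omega}.
\end{equation}
Together with $v_2'=z-(Nv)_2$ and the equation for $\sigma_1$, this yields
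\[
Z'=i\omega k_{11}^{-1/2}(Z_2,Z_1,0)+O(|Z|+|z|+|h|+|g|).
\]
The leading matrix is skew-Hermitian. Since $1/a$ is integrable, $\|z\|_{L^1(0,1)}\le C\delta$. Gronwall's inequality proves \eqref{tr1}.

Next write $i\omega v=\sigma'-F$, where $F=N^T\sigma-g$. For a smooth $\chi$ with $\chi(\ell)=\chi'(\ell)=0$, two integrations by parts give
\begin{align*}
i\omega\int_0^\ell\chi z\,dx={}&\chi'(0)\sigma_2(0)-\chi(0)\big[i\omega v_2(0)+(N\sigma(0))_2\big]\\
&+\int_0^\ell\big[\chi''\sigma_2+\chi'(F-N\sigma)_2-\chi(NF)_2\big]dx .
\end{align*}
Take $\chi=\ell\chi_0(x/\ell)$, where $\chi_0$ is a fixed cubic polynomial with $(\chi_0(0),\chi_0'(0))$ equal first to $(0,1)$ and then to $(1,0)$. After absorbing the term $\ell|\sigma_2(0)|$, we obtain
\[
|\sigma_2(0)|+\omega\ell|v_2(0)|\le C\Big(\frac1\ell\int_0^\ell|\sigma_2|\,dx+\omega\ell\int_0^\ell|z|\,dx+\ell S+\nu\Big).
\]
Insert the expression \eqref{rows} for $\sigma_2$. Since $\omega\ell\ge1$ and $\Lambda\ge1$, the Cauchy-Schwarz inequality gives \eqref{tr2}.

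If $b$ is oblique, Lemma \ref{local} with $J=[1/2,1]$ shows that $\inf|Z|\le C\eta$. Then \eqref{tr3} follows from \eqref{Lambda}-\eqref{tr2}.
\end{proof}

\begin{lemma}\label{upweak}
If $b$ is oblique and (C) or (F) holds, then $r(\omega)\le C/\mu(\omega)\le C\omega^\beta$. In the setting of Theorem \ref{th4}, $r(\omega)\le C\omega^\beta$.
\end{lemma}

\begin{proof}
By \eqref{left}, $\|v\|\le C(|Y(0)|+S+\nu)$.

Let $b$ be oblique. By \eqref{tr3}, $Y(0)=\sigma_2(0)(0,b)+O(\eta)$ and $\omega^{-1}|Y(0)|\le C\eta$. By \eqref{Gamma}, $|\Gamma_\omega(0,b)|\asymp|\sin\Theta\,b|\asymp d(\omega)$. So \eqref{left} gives $d(\omega)|\sigma_2(0)|\le C\eta$. With \eqref{tr3} we obtain $\mu(\omega)|\sigma_2(0)|^2\le C\eta^2$. Hence $\|v\|^2\le C\eta^2/\mu(\omega)$, and \eqref{crit} applies.

In the setting of Theorem \ref{th4} we have $k_{12}=0$. From \eqref{tr1}, \eqref{obs} and \eqref{tr2},
\[
|Y(0)|+S\le C(|PY(0)|+\eta)\le C(\Lambda^{1/2}\eta+\ell S).
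\]
The last term is absorbed, and \eqref{crit} gives $r(\omega)\le C\Lambda$.
\end{proof}

\begin{remark}\rm
In place of \eqref{H2}, it is assumed in \cite{LZ25} that $a\in C[0,1]\cap C^1(0,1]$ is positive on $(0,1]$, $a(0)=0$ and $x|a'|\le\alpha a$ with $\alpha<1$. Then $(x/y)^\alpha\le a(x)/a(y)\le(y/x)^\alpha$ for $x\le y$, so $1/a$ is integrable. Define $\ell$ by $\omega\ell^2=a(\ell)$. Then $\ell\to0$, $\omega\ell\to\infty$ and $\Lambda\asymp\omega\ell\le C\omega^{1/2}$. The proofs of \eqref{tr1}, \eqref{tr2} and, for oblique $b$, of $S\le C\eta$ are unchanged. They give $r(\omega)\le C\Lambda$ in both settings of Lemma \ref{upweak}. So in these settings every coefficient admitted in \cite{LZ25} yields $m(t)\le Ct^{-2}$.
\end{remark}

\subsection{The case $\alpha\ge1$}

\begin{lemma}\label{upstrong}
If $b$ is oblique, or in the setting of Theorem \ref{th4}, $r$ is bounded.
\end{lemma}

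\begin{proof}
Let $x_*=\omega^{-2/(1+\alpha)}$, so that $1/\omega\le x_*\le1/2$. We have
\[
\omega\int_0^{2x_*}|s|\,dx\le\omega\Big(\int_0^{2x_*}a\,dx\Big)^{1/2}\delta\le C\delta .
\]
Hence \eqref{ode} gives
\begin{equation}\label{near}
Y(x)=e^{i\omega xG}Y(0)+O(\eta+x_*|Y(0)|),\qquad 0\le x\le2x_* .
\end{equation}
On $J=[x_*,2x_*]$ we have $a+1/(\omega^2a)\le Cx_*$, because $\alpha\ge1$. Lemma \ref{local} and \eqref{near} therefore yield $|PY(0)|\le C(\eta+x_*|Y(0)|)$. By \eqref{obs}, $|Y(0)|\le C\eta$. Thus $|Y|\le C\eta$ on $[-1,2x_*]$.

On $[x_*,1]$ the function $a+1/(\omega^2a)$ is uniformly bounded, so Lemma \ref{local} also gives
\[
\|PY\|\le C(\eta+\omega^{-1}\|Y\|).
\]
If $P\ne I$, then $K$ is diagonal and the equations for $(v_1,\sigma_1)$ in \eqref{ode} do not contain $s$. Gronwall's inequality then bounds $\sup|(I-P)Y|$ by $C(\eta+\|PY\|)$. In both cases $\|Y\|\le C\eta$, and \eqref{crit} applies.
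\end{proof}

\subsection{Lower bounds for the resolvent}

We return to a general $D$ satisfying \eqref{H1}-\eqref{H2}. A \emph{profile} is a solution of \eqref{res} on $(0,1)$, with any $s,h,g\in L^2$, such that $v(1)=0$. We associate with it the number
\[
Q=\int_0^1\Big(|D^{1/2}\cE v|^2+\frac{|s|^2}a\Big)dx .
\]

\begin{lemma}\label{test}
Every profile with $|Y(0)|\asymp1$ satisfies
\[
1/r(\omega)\le C\big(|\Gamma_\omega Y(0)|+\omega^{-1}+\nu+Q\big).
\]
\end{lemma}

\begin{proof}
Extend the profile to $[-1,0]$ by $s=0$ and
\[
Y(x)=\Phi(x)Y(0)+\min\{0,2x+1\}\,\Phi(x+1)\Pi\Phi(-1)Y(0).
\]
Then $\Pi Y(-1)=0$. By \eqref{aver}, system \eqref{res} holds on $(-1,1)$ with sources of total norm
\[
\nu_1\le C(\nu+|\Gamma_\omega Y(0)|+\omega^{-1}).
\]
On $(-1/2,0)$ we have $Y=\Phi(x)Y(0)$, and $e^{xB_0}$ acts on $v$ as a rotation. So \eqref{free} and \eqref{aver} give $\|v\|\ge c$.

Let $(\tilde u,\tilde v)=(i\omega-\cA)^{-1}(0,\bar v)$ and $\tilde\sigma=K\cE\tilde u+D\cE\tilde v$. Then
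\[
\tilde v=i\omega\tilde u,\qquad \|(\tilde u,\tilde v)\|_\cH\le r(\omega)\|v\|,\qquad \|D^{1/2}\cE\tilde v\|^2\le r(\omega)\|v\|^2 .
\]
The function $\tilde\sigma\cdot v-\sigma\cdot\tilde v$ vanishes at $\pm1$. Integrating its derivative, we find
\[
\|v\|^2=\int_{-1}^1\big[g\cdot\tilde v-K\cE\tilde u\cdot h+(D\cE v-sb)\cdot\cE\tilde v\big]dx .
\]
By \eqref{H1}, $a|b\cdot\cE\tilde v|^2\le|D^{1/2}\cE\tilde v|^2$. Hence $c\le\|v\|\le C\big(r(\omega)\nu_1+\sqrt{r(\omega)Q}\big)$, which proves the lemma.
\end{proof}

We now construct two profiles. The first is a boundary layer, and the second is a wave that is hardly damped.

\begin{lemma}\label{layer}
If $\alpha<1$, there is a profile with $Y(0)=(0,b)+O(\omega^{-1})$ and $\nu+Q\le C\omega^{-\beta}$.
\end{lemma}

\begin{proof}
Let $\ell=\omega^{-1/(2-\alpha)}$ and $s=\chi(x/\ell)$, where $\chi$ is smooth, equals $1$ near $0$ and vanishes on $[1,\infty)$. Put $\cE^*\sigma=-\sigma'+N^T\sigma$ and $\cL=\omega^{-2}K\cE\cE^*$. Fix an integer $n\ge\gamma$ and define
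\[
\sigma=\sum_{j=0}^{n-1}\cL^j(sb),\qquad v=i\omega^{-1}\cE^*\sigma .
\]
Then $\cE v=i\omega K^{-1}\cL\sigma$, so \eqref{res} holds with $g=0$ and $h=-i\omega K^{-1}\cL^n(sb)$. We have $|\cL^j(sb)|\le C(\omega\ell)^{-2j}=C\omega^{-2j\beta}$ for $j\le n$. Therefore $\nu\le C/\omega$ and $|\cE v|\le C/(\omega\ell^2)=C\ell^{-\alpha}$. All these functions are supported in $[0,\ell]$, so
\[
Q\le C\int_0^\ell(x^\alpha\ell^{-2\alpha}+x^{-\alpha})\,dx\le C\ell^{1-\alpha}=C\omega^{-\beta}.
\]
Finally, $s=1$ near $0$, which gives the value of $Y(0)$.
\end{proof}

\begin{lemma}\label{wave}
Let $D=a\,bb^T$ with $b$ not oblique, and put $c_*=k_{11}^{1/2}$. For each $\tau\in[0,1)$ there is a profile such that, uniformly in $\tau$,
\begin{gather*}
Y(0)=\big(-ic_*^{-1}\sin(\omega/c_*)\,b^\perp,\ \cos(\omega/c_*)\,b^\perp\big)+O(\omega^{-1}),\\
\nu+Q\le C\Big(\omega^{-1}+\tau^{1/2}+\omega^{-2}\int_\tau^1\frac{dx}a\Big).
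\end{gather*}
\end{lemma}

\begin{proof}
Here $K$ is diagonal. Let $\zeta=(\omega^2/k_{11}-N_{11}^2)^{1/2}=\omega/c_*+O(\omega^{-1})$. The functions
\[
v_1=\frac{i\omega}{k_{11}\zeta}\sin\zeta(x-1),\qquad \sigma_1=\cos\zeta(x-1)+\frac{N_{11}}\zeta\sin\zeta(x-1)
\]
satisfy $v_1'+N_{11}v_1=i\omega\sigma_1/k_{11}$ and $\sigma_1'-N_{11}\sigma_1=i\omega v_1$. With $\chi=\min\{1,\omega(1-x)\}$, set
\[
v_2=i\omega^{-1}N_{21}\chi\sigma_1,\qquad \sigma_2(x)=\int_0^x(N_{12}-N_{21}\chi)\sigma_1\,dy .
\]
Then $v(1)=0$. Both $v_2$ and $\sigma_2$ are $O(\omega^{-1})$, the latter because $\sigma_1$ oscillates. Three of the four equations in \eqref{res} hold with $h_1=-N_{12}v_2$, $g_1=N_{21}\sigma_2$ and $g_2=N_{22}\sigma_2$, which are all $O(\omega^{-1})$.

The function $z=v_2'+N_{21}v_1+N_{22}v_2$ is uniformly bounded, and it is $O(\omega^{-1})$ for $x<1-1/\omega$. Thus $\delta^2\le C/\omega$. The remaining equation is $z=i\omega(\sigma_2-s)/k_{22}-h_2$. On $(0,\tau)$ we satisfy it with $s=0$ and $h_2=O(1)$. On $(\tau,1)$ we satisfy it with $h_2=0$ and $s=O(\omega^{-1})$. The estimate follows.
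\end{proof}

The last lemma shows that the bound $C/\mu(\omega)$ of Lemma \ref{upweak} is attained.

\begin{lemma}\label{sharp}
Let $D=a\,bb^T$ with $b$ oblique and $\alpha<1$, and assume (C) or (F). If $\omega$ is large and $d(\omega)$ is small enough, there is $\omega'$ with $|\omega'-\omega|\le1$ and $r(\omega')\ge c/\mu(\omega)$.
\end{lemma}

\begin{proof}
Write $d=d(\omega)$ and $\mu=\mu(\omega)$. For $j=1,2$ choose $\omega_j$ with $\sin(\omega_j/c_j-\vartheta)=0$ and $|\omega_j-\omega|\le Cd$. At a frequency $\omega'$ between $\omega_1$ and $\omega_2$, the real symmetric matrix $\cT=K^{-1/2}\tan\Theta$ is $O(d)$, and
\[
\cT_{22}=\sum_{j=1}^2\frac{(b\cdot\xi_j)^2}{c_j}\tan\frac{\omega'-\omega_j}{c_j}.
\]
By the intermediate value theorem we can fix $\omega'$ so that $\cT_{22}=0$.

With $s=az$ and $h=g=0$, the first equation of \eqref{res} reads $\cE v=i\omega'(K+i\omega'D)^{-1}\sigma$. So the profiles of this kind form a two-dimensional space. Imposing one linear condition, we find one with
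\[
|Y(0)|=1,\qquad v(0)-i\cT\sigma(0)=y\,b\quad\text{for some }y\in\mathbb C .
\]
Since $y=v_2(0)-i\cT_{21}\sigma_1(0)$, estimate \eqref{tr3} gives $|y|\le C\mu^{1/2}\delta$. On the other hand, integrating $(\sigma\cdot\bar v)'$ over $(0,1)$ gives
\[
\delta^2=-\operatorname{Re}\,\sigma(0)\cdot\overline{v(0)}=-\operatorname{Re}\,\sigma_2(0)\bar y\le|y| .
\]
Hence $\delta^2+|y|\le C\mu$. Now $Q=2\delta^2$, and $|\Gamma_{\omega'}Y(0)|\le C|y|$ by \eqref{Gamma}. Lemma \ref{test} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Under (C) or (F), Lemmas \ref{test} and \ref{layer} and \eqref{Gamma} give
\begin{equation}\label{low}
1/r(\omega)\le C(|\sin\Theta\,b|+\omega^{-\beta})\le C(d(\omega)+\omega^{-\beta}).
\end{equation}
Under (C), $d(\pi c_1n)\le\pi\dist(n\theta,\mathbb Z)$. By Dirichlet's approximation theorem this is at most $\pi/n$ for infinitely many $n$. If $b$ is not oblique, then $Kb=c_j^2b$ for some $j$, and $\sin\Theta\,b=0$ at every $\omega=c_j(n\pi+\vartheta)$. Both statements now follow from Lemma \ref{freq}(iii) with $k=\beta$.
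\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
For oblique $b$, combine Lemmas \ref{upweak} and \ref{upstrong} with Lemma \ref{freq}.

Let $b$ not be oblique. By \eqref{Gamma}, the profile of Lemma \ref{wave} has $|\Gamma_\omega Y(0)|\le C(|\sin(2\omega/c_*-\vartheta)|+\omega^{-1})$. At $\omega_n=c_*(n\pi+\vartheta)/2$, Lemma \ref{test} gives
\[
1/r(\omega_n)\le C\Big(\omega_n^{-1}+\tau^{1/2}+\omega_n^{-2}\int_\tau^1\frac{dx}a\Big).
\]
If $\alpha<1$, we take $\tau=0$ and get $r(\omega_n)\ge c\,\omega_n$, so $m(t)\ge c/t$. If $\alpha\ge1$, we let $n\to\infty$ and then $\tau\to0$. This shows that $r$ is unbounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
(i) By Theorem \ref{th2}, only the lower bound is in question. If $\theta$ is rational, $d$ vanishes on an arithmetic progression, and \eqref{low} and Lemma \ref{freq}(iii) apply.

Assume \eqref{dioph}, which holds for almost every $\theta$ by the Borel-Cantelli lemma. For a large integer $X$, Dirichlet's theorem gives $1\le q\le X$ with $\dist(q\theta,\mathbb Z)\le1/X$. By \eqref{dioph}, $q\ge cX^{\beta/2}$. The integer $n=q\lceil X/q\rceil$ lies in $[X,2X]$ and has $\dist(n\theta,\mathbb Z)\le2/q$. Thus $\mu(\pi c_1n)\le CX^{-\beta}$. By Lemma \ref{sharp}, $r(\omega')\ge cX^\beta$ for some $\omega'\asymp X$. Lemma \ref{freq}(iii) gives $m(t)\ge ct^{-\gamma}$.

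Conversely, let $\theta$ be irrational and let \eqref{dioph} fail. There is a sequence of coprime pairs $p,q$ such that $X=1/(2|q\theta-p|)$ tends to infinity and $q^2=o(X^\beta)$. For $1\le n\le X$ we have $n|\theta-p/q|=n/(2qX)\le1/(2q)$. Whether or not $q$ divides $n$, it follows that $\dist(n\theta,\mathbb Z)\ge n/(2qX)$. Fix a small $\epsilon>0$. For $\epsilon X\le\omega\le c_1X$, let $n$ be an integer nearest to $\omega/(\pi c_1)$. For large $X$,
\[
d(\omega)\ge c\dist(n\theta,\mathbb Z)\ge c\,\epsilon/q ,
\]
and so $r(\omega)\le Cq^2/\epsilon^2$ by Lemma \ref{upweak}. Define
\[
M(\omega)=(1+\omega)^{\beta/2}\max_{0\le\omega'\le\omega}(1+\omega')^{-\beta/2}r(\omega').
\]
Using $r(\omega')\le C(1+\omega')^\beta$ for $\omega'\le\epsilon X$, we get $M(c_1X)\le C\epsilon^{\beta/2}X^\beta+C_\epsilon q^2$. Since $\epsilon$ is arbitrary, $M(c_1X)=o(X^\beta)$. At the times $t=M(c_1X)\to\infty$, Lemma \ref{freq}(ii) gives $t^\gamma m(t)\le CM(c_1X)^\gamma/X\to0$.

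(ii) Now $d(\omega)=|\cos(\omega/c_1)|+|\cos(\omega/c_2)|$, which has a zero exactly when $\theta$ is a quotient of two odd integers. If $\theta=p/q$ with $p+q$ odd, then $d$ is continuous, periodic and positive. So $r$ is bounded by Lemma \ref{upweak}.

For every other $\theta$ we have $d(\pi c_1(n+\frac12))=|\cos\pi(n+\frac12)\theta|\le C/n$ for infinitely many $n$. For a quotient of odd integers this expression vanishes infinitely often. For irrational $\theta$ we use Kronecker's theorem in the form \cite[Theorem 440]{HW}: for every real $y$ there are infinitely many $n\ge1$ with $\dist(n\theta-y,\mathbb Z)<3/n$. The claim follows from \eqref{low} and Lemma \ref{freq}(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
The upper bounds follow from Lemmas \ref{upweak}, \ref{upstrong} and \ref{freq}. Let $\alpha<1$ and $\omega=2\pi c_1n$, so that $e^{-i\omega G}=I$. Since $\Pi$ involves only one component of $\sigma$, there is a unit vector $\xi$ with $\Gamma_\omega(0,\xi)=\Pi(0,e^{-\Omega}\xi)=0$. Up to $O(\omega^{-1})$, the profiles of Lemma \ref{layer} and of Lemma \ref{wave} with $\tau=0$ take the values $(0,b)$ and $(0,b^\perp)$ at $x=0$. A fixed linear combination of them has $Y(0)=(0,\xi)+O(\omega^{-1})$ and $\nu+Q\le C\omega^{-\beta}$. Lemma \ref{test} gives $r(\omega)\ge c\,\omega^\beta$, and Lemma \ref{freq}(iii) gives $m(t)\ge ct^{-\gamma}$.
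\end{proof}

\section{Conclusion}

For the clamped beam under \eqref{H1}-\eqref{H2} with $\alpha<1$, the best possible rate is $t^{-\gamma}$, and one oblique damping reaches it. The table collects our results for one damping. The word ``optimal'' means that $O(t^{-\gamma})$ cannot be replaced by $o(t^{-\gamma})$.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
damping & end $x=-1$ & $0\le\alpha<1$ & $\alpha\ge1$\\ \hline
not oblique & (C) or (F) & no faster than $t^{-1}$ & not exponential\\ \hline
oblique & (C) & $t^{-\gamma}$, optimal & exponential\\ \hline
oblique & (F), $\theta=p/q$, $p+q$ odd & exponential & exponential\\ \hline
oblique & (F), other $\theta$ & $t^{-\gamma}$, optimal & exponential\\ \hline
as in Theorem \ref{th4} & (S) & $t^{-\gamma}$, optimal & exponential\\ \hline
\end{tabular}
\end{center}

We have not determined the exact order in the first row. In particular, we do not decide whether $t^{-1/2}$ is optimal in the clamped setting of \cite{LZ25}. It would also be interesting to treat a direction $b$ that varies along the beam.

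\end{document}
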